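\documentclass[manuscript,sort&compress]{elsarticle}
\usepackage[a4paper,width=17cm,height=25cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\Par}{\mathrm{Pareto}}
\newcommand{\opt}{\mathrm{opt}}

\title{Optimal Regulation of Copying, One Good Arm at a Time,
in a Restless Multiarmed Bandit Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Selfish social learners copy too often. We ask how far this can be corrected by regulating access to copying in the restless multiarmed bandit game of Nakayama et al., taken in continuous time. Each agent chooses a fixed probability of copying, and copying is more efficient than searching. A regulator, who makes no payments, may hinder copying in any way that depends on the history of the current good arm. We prove that deadlines are optimal: an agent should be free to copy the arm if it was first discovered early enough, and should never copy it otherwise. Every equilibrium of every such regulation is weakly Pareto dominated by the equilibrium of a deadline rule. The latter equilibrium is unique and attracts the best response dynamics. A common deadline maximizes the fitness of the worst-off agent, and we obtain the large-population limit of this fitness in closed form. Whenever the unregulated agents copy at all, a suitable deadline makes all of them strictly better off. In the same regime, every other rule that is a nondecreasing function of the current knowledge, such as a sparser network or frequency-dependent copying, makes some agent strictly worse off.
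\end{abstract}

\maketitle

\section{Introduction}

An individual who copies others uses information without producing any. Rogers \cite{Rogers} showed that this free riding can cancel the whole benefit of social learning. Nakayama, Hisakado and Mori \cite{NHM} introduced a restless multiarmed bandit (rMAB) game in which part of the benefit survives: its Nash equilibrium can be better than individual learning, although it then falls short of the Pareto optimum. Nakayama, Nakamura, Hisakado and Mori \cite{NNHM} proved that the best response dynamics leads to the Nash equilibrium, and that a cooperative dynamics leads to the Pareto optimum. In their experiment, cooperation was encouraged by a group reward.

In that game, copying becomes possible as soon as one agent knows the good arm. It is remarked in \cite{NNHM} that this assumption could be replaced, for example by a success probability proportional to the number of informed agents. The remark suggests a question. Among all the possible replacements, which is best for agents who remain selfish and receive no group reward? A replacement can only hinder copying, but by doing so it may induce more search.

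Related effects are known in other models. Spatial structure changes the outcome of Rogers' game \cite{RFL}. In strategic experimentation on networks, welfare can peak at an intermediate density \cite{BM}, and connectivity can reduce exploration \cite{MP}. Disclosure has been designed to encourage exploration \cite{KMP,HKL}. The ideas closest to ours are group penalties in teams \cite{Holmstrom} and deadlines in joint projects \cite{BH}. There the penalty is the loss of a payment or of the project. Here the only instrument is access to copying, and the same access determines what an agent gains by not searching. To our knowledge, the optimal copy rule of the rMAB game has not been studied.

In this study, we determine it among all rules that restart when a new good arm appears. Such a rule may be random, time dependent and different for different agents. We work in continuous time, and each agent uses a fixed copying probability, as in \cite{NHM,NNHM}. Let $q_I<q_O$ be the success probabilities of searching and copying, and let $a$ be the rate of environmental change. We prove that the optimal rules are deadlines for the first discovery. As the number of agents grows, the highest equilibrium fitness that can be given to all of them tends to
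\begin{equation}\label{eq:wstar}
w_*=\frac{q_I(a+q_O)}{a^2+2aq_I+q_Iq_O}.
\end{equation}
We also show that monotone functions of the current knowledge never improve the fitness of all agents, and that unlimited memory would allow the regulator to sustain the Pareto optimum.

Sections 2 and 3 define the model and recall the unregulated game. Section 4 treats deadlines, and section 5 compares them with other rules. Section 6 contains concluding remarks. The main inequality is proved in the Appendix.

\section{Model}

There are $N\ge2$ agents and one good arm. Let $\sigma_n=1$ if agent $n$ knows the good arm, and $\sigma_n=0$ otherwise. At rate $a>0$ a new good arm replaces the old one, and $\vec\sigma$ returns to $\vec0$. Agent $n$ chooses a strategy $r_n\in[0,1]$. While he is ignorant, he learns the good arm at rate
\begin{equation}\label{eq:rate}
(1-r_n)q_I+r_nq_Of_n(t),\qquad 0<q_I<q_O.
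\end{equation}
His fitness $w_n$ is the steady-state probability that $\sigma_n=1$.

\paragraph{Copy Rules}
A \emph{rule} specifies the factors $f_n(t)\in[0,1]$. They are measurable functions of the age $t$ of the current good arm, of the history of $\vec\sigma$ since that arm appeared, and of a random seed drawn afresh for each arm. We require that $f_n=0$ while $\vec\sigma=\vec0$. The rule is fixed before the strategies are chosen and does not observe them. The \emph{original rule} is $f_n=1$ whenever $\vec\sigma\ne\vec0$.

The game of \cite{NHM,NNHM} proceeds in turns, with change probability $q_C/N$ per turn. If each agent acts at rate 1 and $a=q_C/(1-q_C/N)$, the number of actions since the last change has the same geometric law in both versions. Hence their steady states agree for every rule that depends only on the current $\vec\sigma$. We regard $a$ as an independent parameter.

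\paragraph{Mathematical Formulation}
Fix an agent $n$ and write $r=r_n$. The total search rate of the others is
\[
s=s_n=q_I\sum_{k\ne n}(1-r_k).
\]
We use the abbreviations
\begin{equation}\label{eq:notation}
\begin{gathered}
\Delta=q_O-q_I,\qquad c=a+q_I,\qquad b=c-q_Ir,\qquad M=c+\Delta r=b+q_Or,\\
K=b+s,\qquad \theta=q_Or/M<1,\qquad Q=c^2+q_I\Delta r^2.
\end{gathered}
\end{equation}

Consider an arm that never changes. Let each agent learn when the integral of his rate \eqref{eq:rate} reaches an independent unit exponential threshold, and let $T_n$ be the learning time of agent $n$. The \emph{frozen run} is obtained by setting his threshold to infinity. It agrees with the true run until $T_n$, and its law does not depend on $r$. Along the frozen run, define
\[
A(t)=\int_0^t\{q_Of_n(t')-q_I\}\,dt'.
\]
The time $\tau$ of the first discovery in this run is exponential with rate $s$, and
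\begin{equation}\label{eq:A}
-q_I\le \dot A\le\Delta,\qquad A(t)=-q_It\quad(t\le\tau).
\end{equation}
Given the frozen run, the probability that $T_n>t$ is $e^{-q_It-rA(t)}$. In the steady state the age of the arm is exponential with rate $a$. Therefore
\begin{equation}\label{eq:U}
w_n=1-aU(r),\qquad U(r)=\E\int_0^\infty e^{-ct-rA(t)}\,dt.
\end{equation}
The integrand is at most $e^{-at}$, and $U$ is smooth and strictly convex on $[0,1]$. Thus the best response is unique under every rule. It satisfies $U'(r)=0$ if $0<r<1$, and $U'(r)\ge0$ if $r=0$. The strategy $r=0$ always yields $w_I=q_I/c$.

\section{Nash Equilibrium and Pareto Optimality}

\paragraph{Unregulated Game}
We need the following results of \cite{NHM,NNHM}. Let $\bar r_n$ be the mean strategy of the agents other than $n$. Under the original rule, $w_n=w(r_n,\bar r_n)$, where
\begin{equation}\label{eq:Uinf}
w(r,\bar r)=1-aU_\infty,\qquad U_\infty=\frac1M+\frac\theta K.
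\end{equation}
In particular, $\partial w/\partial\bar r<0$ for $r>0$. The Nash equilibrium is unique and symmetric, with strategy $r_\Nash$ and fitness $w_\Nash$. The total fitness has a unique maximum point. It is symmetric, with strategy $r_\Par<1$ and fitness $w_\Par$. If
\begin{equation}\label{eq:nontrivial}
N\Delta>a+q_O,
\end{equation}
then $0<r_\Nash<1$ and $w_I<w_\Nash<w_\Par$. Otherwise $r_\Nash=0$ and the three values coincide.

\paragraph{Comparison of Fitness}
For given $\tau$, the original rule makes $A(t)$ as large as \eqref{eq:A} permits. Hence every rule satisfies
\begin{equation}\label{eq:dom}
w_n\le w(r_n,\bar r_n).
\end{equation}
It follows that, if $r_k\ge r_\Nash$ for all $k$, then
\begin{equation}\label{eq:above}
w_n\le w(r_n,\bar r_n)\le w(r_n,r_\Nash)\le w_\Nash .
\end{equation}
A rule can therefore help only by making someone search more.

\section{Optimal Regulation of Copying}

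\subsection{Deadline Rules}

A \emph{deadline rule} assigns a number $D_n\in[0,\infty]$ to each agent. If the current arm is first discovered by age $D_n$, then $f_n=1$ from that discovery on. Otherwise $f_n=0$ until the next change. The original rule is the case $D_n=\infty$ for all $n$.

Let $D=D_n$ and $p=e^{-KD}$. The quantity $p$ is the steady-state probability that the deadline has been missed. Distinguishing $\tau\le D$ from $\tau>D$ in \eqref{eq:U}, we find that $U$ equals
\begin{equation}\label{eq:UD}
U_D(r,s)=\frac{1-p}{K}\Bigl(1+\frac sM\Bigr)+\frac pb=(1-p)U_\infty+\frac pb .
\end{equation}
It depends on the other agents only through $s$. Note that $1/b-U_\infty=\theta(1/b-1/K)$. Differentiation at fixed $s$ gives
\begin{align}
\partial_rU_D&=(1-p)\,\partial_rU_\infty+q_Ip\Bigl[\frac1{b^2}+D\theta\Bigl(\frac1b-\frac1K\Bigr)\Bigr],\label{eq:dUD}\\
\partial_rU_\infty&=-\frac{\Delta-q_Oc/K}{M^2}+\frac{q_I\theta}{K^2}.\label{eq:dUinf}
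\end{align}
For $D=\infty$ the last term of \eqref{eq:dUD} is absent.

Let $\beta_D(s)$ be the best response. It is continuous by strict convexity, and $\beta_0(s)=\beta_D(0)=0$. If $0<r<\beta_\infty(s)$, then $\partial_rU_D$ is positive at $D=0$ and negative at $D=\infty$. By continuity,
\begin{equation}\label{eq:implement}
0<r<\beta_\infty(s)\quad\Longrightarrow\quad r=\beta_D(s)\ \text{ for some }D\in(0,\infty).
\end{equation}

\subsection{Best Response Dynamics}

\paragraph{Result 1}
\emph{Every deadline rule has a unique Nash equilibrium. All solutions of $\dot r_n=\beta_{D_n}(s_n)-r_n$ in $[0,1]^N$ converge to it exponentially.}

\medskip
We first bound the slope of $\beta_D$ for $D>0$. Put $\varepsilon=p/(1-p)$, and regard
\[
H=\frac{\partial_rU_D}{1-p}
=-\frac{\Delta-q_Oc/K}{M^2}+\frac{q_I\theta}{K^2}
+q_I\varepsilon\Bigl[\frac1{b^2}+D\theta\Bigl(\frac1b-\frac1K\Bigr)\Bigr]
\]
as a function of the independent variables $r$ and $K\ge b$. The first two terms have a negative total $K$-derivative. That of the third term is
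\[
-q_I\varepsilon D\Bigl\{(1+\varepsilon)\Bigl[\frac1{b^2}+D\theta\Bigl(\frac1b-\frac1K\Bigr)\Bigr]-\frac\theta{K^2}\Bigr\}\le0,
\]
because $\theta<1$ and $K\ge b$. Thus $H_K<0$.

At a zero of $H$ we must have $\Delta\ge q_Oc/K$. Since $M$, $\theta$ and $1/b$ have positive $r$-derivatives, $H_r>0$ there. As $K=c-q_Ir+s$, implicit differentiation yields
\[
0<q_I\beta_D'(s)=\frac{-q_IH_K}{H_r-q_IH_K}<1
\]
wherever $0<\beta_D(s)<1$. The zeros of $H$ with $0\le r\le1$ and $0\le s\le(N-1)q_I$ form a compact set. Hence there is $\gamma<1$ such that each of the finitely many continuous functions $\beta_{D_n}$ is nondecreasing, with Lipschitz constant at most $\gamma/q_I$.

An equilibrium $\vec r^{\,*}$ exists by Brouwer's theorem. Let $x_n=r_n-r_n^*$ and $S=\sum_nx_n$. The dynamics becomes $\dot x_n=-\gamma_n(t)(S-x_n)-x_n$ with $0\le\gamma_n(t)\le\gamma$. We can now use the Lyapunov function $V=\frac12\sum_nx_n^2+\frac12S^2$ of \cite{NNHM}:
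\[
\dot V=-\sum_n(1-\gamma_n)x_n^2-\Bigl(1+\sum_n\gamma_n\Bigr)S^2\le-2(1-\gamma)V.
\]
This proves both convergence and uniqueness.

\subsection{Optimality of Deadlines}

The following statement is proved in the Appendix. It says that a deadline is the least costly way to sustain a given amount of search.

\paragraph{Main Inequality}
\emph{Under an arbitrary rule, let $r\in(0,1)$ be the best response of agent $n$. Then}
\begin{equation}\label{eq:universal}
U(r)\ge c/Q .
\end{equation}
\emph{If moreover $s\ge s_n$, $0<D<\infty$ and $r=\beta_D(s)$, then}
\begin{equation}\label{eq:main}
U(r)\ge U_D(r,s).
\end{equation}
\emph{Equality in \eqref{eq:main} requires that $s_n=s$ and that the rule act on agent $n$ as the deadline $D$. That is, almost surely $f_n(t)$ equals the deadline factor for almost all $t$ in the frozen run.}

\paragraph{Result 2}
\emph{For every Nash equilibrium of every rule, there is a deadline rule whose equilibrium gives each agent at least the same fitness.}

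\medskip
Let $\vec r$ be the given equilibrium, with fitness values $w_n$. By Brouwer's theorem there is a profile $\vec r^{\,\prime}$ such that
\[
r_n'=\min\{r_n,\beta_\infty(s_n')\},\qquad n=1,\dots,N,
\]
where $s_n'$ is computed from $\vec r^{\,\prime}$. Clearly $s_n'\ge s_n$. We choose the deadlines as follows.
\begin{enumerate}
\item[(i)] If $r_n'=\beta_\infty(s_n')$, take $D_n=\infty$. The new fitness is at least $w(r_n,\bar r_n')\ge w(r_n,\bar r_n)\ge w_n$, by \eqref{eq:dom}.
\item[(ii)] If $r_n'=r_n=0<\beta_\infty(s_n')$, take $D_n=0$. The fitness remains $w_I$.
\item[(iii)] Otherwise $0<r_n'=r_n<\beta_\infty(s_n')$. Take $D_n$ from \eqref{eq:implement}. The new fitness is at least $w_n$, by \eqref{eq:main}.
\end{enumerate}
In each case $r_n'=\beta_{D_n}(s_n')$, so $\vec r^{\,\prime}$ is the equilibrium of this deadline rule. This proves Result 2.

\paragraph{Common Deadline}
By Result 2, deadlines suffice for any nondecreasing welfare criterion, including the total fitness. We now ask what can be given to all agents at once.

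If all agents have the same deadline $D$, uniqueness makes the equilibrium symmetric. Denote its strategy by $r(D)$ and its fitness by $W(D)$. We have $r(D)<1$ because $\beta_D(0)=0$. Both functions are continuous on $[0,\infty]$, because \eqref{eq:UD} is jointly continuous and the equilibrium is unique. Define
\[
w_\opt=\max_{0\le D\le\infty}W(D).
\]

\paragraph{Result 3}
\emph{Every Nash equilibrium of every rule satisfies $\min_nw_n\le w_\opt$. Under \eqref{eq:nontrivial},}
\begin{equation}\label{eq:strict}
w_\Nash<w_\opt<w_\Par,
\end{equation}
\emph{and $\min_nw_n=w_\opt$ holds only if the equilibrium is symmetric and the rule acts on all agents as one finite deadline.}

\medskip
Let agent $n$ have the smallest strategy, $x$. If $x\ge r_\Nash$, then $w_n\le w_\Nash=W(\infty)$ by \eqref{eq:above}. If $x=0$, then $w_n=w_I\le w_\Nash$. In the remaining case, put $s=(N-1)q_I(1-x)\ge s_n$. Since $\beta_\infty$ is nondecreasing, $0<x<r_\Nash\le\beta_\infty(s)$. By \eqref{eq:implement}, $x=\beta_D(s)$ for some $D\in(0,\infty)$, that is, $x=r(D)$. Then \eqref{eq:main} gives $w_n\le W(D)\le w_\opt$.

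Next we prove \eqref{eq:strict}. Let $F(r)=w(r,r)$, and let $G(r)$ be $\partial_rU_\infty$ at the symmetric profile $r$. These functions are smooth, with
\[
G(r_\Nash)=0,\qquad F'(r_\Nash)=\frac{\partial w}{\partial\bar r}(r_\Nash,r_\Nash)<0.
\]
As $D\to\infty$, $r(D)\to r_\Nash\in(0,1)$. Hence \eqref{eq:dUD} vanishes at $r(D)$ for large $D$, and
\[
G(r(D))\le-C_1Dp .
\]
Here $p$ is evaluated at the equilibrium, and the $C_i$ are positive constants independent of $D$. The inequality $G(r(D))<0$ means that the unregulated best response exceeds $r(D)$. By monotonicity of $\beta_\infty$, this forces $r(D)<r_\Nash$. Since $G$ is Lipschitz, $r_\Nash-r(D)\ge C_2Dp$. From \eqref{eq:UD} we obtain
\[
W(D)\ge F(r(D))-p\ge w_\Nash+(C_3D-1)p>w_\Nash
\]
for large $D$. Thus a late deadline costs a term of order $p$, but gains a term of order $Dp$.

An optimal $D$ is therefore finite and has $0<r(D)<1$. For such $D$, \eqref{eq:UD} gives $W(D)<F(r(D))\le w_\Par$. This completes \eqref{eq:strict}.

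Finally, suppose that $\min_kw_k=w_\opt$. Because $w_\opt>w_\Nash$, we are in the remaining case above, with equality in \eqref{eq:main}. Hence $s_n=s$, and all strategies equal $x$. The same argument then applies to every agent with the same $D$. This proves Result 3.

\subsection{Large Populations}

\paragraph{Result 4}
\emph{Fix $a,q_I,q_O$, and let $w_*$ be given by \eqref{eq:wstar}. For every $N$ and every rule, an agent whose best response is less than $1$ has fitness less than $w_*$. Moreover, $w_\opt=w_*-O(N^{-1/2})$ as $N\to\infty$.}

\medskip
We have $w_*=1-ac/(c^2+q_I\Delta)$. The first assertion thus follows from \eqref{eq:universal}, which also holds at $r=0$. In particular, $w_\opt<w_*$.

For the converse, take the symmetric profile $r=1-N^{-1/2}$, so that $1/K=O(N^{-1/2})$. For large $N$, \eqref{eq:dUinf} is negative, and \eqref{eq:implement} gives $r=r(D)$ for some finite $D$. Since $Dp=De^{-KD}\le1/K$, the vanishing of \eqref{eq:dUD} implies
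\[
(1-p)\frac{\Delta}{M^2}-p\,\frac{q_I}{b^2}=O(1/K).
\]
We use the identities
\begin{equation}\label{eq:identities}
\Delta b+q_IM=q_Oc,\qquad \Delta b^2+q_IM^2=q_OQ .
\end{equation}
They give $p=\Delta b^2/(q_OQ)+O(1/K)$, and hence
\[
U_D=\frac{1-p}M+\frac pb+O(1/K)=\frac cQ+O(1/K).
\]
As $Q=c^2+q_I\Delta+O(N^{-1/2})$, Result 4 follows.

\paragraph{Size of the Gain}
By \eqref{eq:Uinf}, $w(r,r)\le q_O/(a+q_O)$, and the profile $r=1-N^{-1/2}$ approaches this bound. Hence $w_\Par\to q_O/(a+q_O)$.

At the unregulated equilibrium, \eqref{eq:dUinf} vanishes for large $N$. This keeps $K=a+Nq_I(1-r_\Nash)$ bounded, so $r_\Nash\to1$ and
\[
w_\Nash\to\frac{q_O}{a+q_O}\Bigl(1-\frac a{K_\infty}\Bigr),
\]
where $K_\infty$ is the positive root of $\Delta K^2-q_OcK-q_Iq_O(a+q_O)=0$.

For $q_I=0.1$, $q_O=0.8$ and $a=q_C=0.2$, the probabilities used in the experiment of \cite{NNHM}, the limits as $N\to\infty$ are
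\begin{center}
\begin{tabular}{cccc}
\hline
$w_I$ & $w_\Nash$ & $w_\opt$ & $w_\Par$\\
\hline
0.333 & 0.509 & 0.625 & 0.800\\
\hline
\end{tabular}
\end{center}
The deadlines constructed above achieve this gain by closing access to copying for about $22\%$ of the time.

In general,
\[
\lim_{N\to\infty}\frac{1-w_\opt}{1-w_\Par}=1+\frac{a\Delta}{c^2+q_I\Delta},\qquad
\lim_{N\to\infty}\frac{1-w_\Nash}{1-w_\Par}=1+\frac{q_O}{K_\infty}.
\]
As $a\to0$, the first limit tends to 1 and the second does not. In a large population and a slowly changing environment, a deadline therefore removes the loss due to selfishness to leading order.

\section{Comparison with Other Regulations}

\subsection{Monotone Rules}

Call a rule \emph{monotone} if each $f_n$ is a function of the current $\vec\sigma$ alone and is nondecreasing in every $\sigma_k$. Examples are copying from neighbors in a directed or undirected network, quorum rules, a reduction of $q_O$, and the factor $\sum_k\sigma_k/N$ proposed in \cite{NNHM}.

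\paragraph{Result 5}
\emph{Assume \eqref{eq:nontrivial}. Suppose that a monotone rule has $f_n(\vec\sigma)<1$ for some $n$ and some $\vec\sigma\ne\vec0$ with $\sigma_n=0$. Then each of its Nash equilibria has an agent whose fitness is less than $w_\Nash$.}

\medskip
Fix an agent with equilibrium strategy $r<1$, and write $f$ for his factor. His frozen run is a Markov chain on the states $z$ of the other agents. Its generator $\mathcal L$ does not depend on $r$. Let $h=Mf+b(1-f)$, which is $a$ plus his learning rate. Put
\[
u=(h-\mathcal L)^{-1}\mathbf 1,\qquad \mu(z)=(h-\mathcal L)^{-1}(0,z)\ge0 .
\]
Thus $u(z)$ is the value of $U$ for the run started at $z$, and $u(0)=U$.

All learning rates are nondecreasing in the state. The run from $z$ can therefore be coupled to stay above the run from $0$, which gives $u(z)\le U$. Also $u(z)\ge1/M$, because $h\le M$. With $X=\sum_z\mu f$ and $Y=\sum_z\mu(1-f)$, we obtain
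\[
0\le U'(r)=-\sum_z\mu\,\{\Delta f-q_I(1-f)\}\,u\le-\frac{\Delta X}M+q_IYU .
\]
The relations $\sum_z\mu=U$ and $\sum_z\mu h=1$ give $(M-b)X=1-bU$ and $(M-b)Y=MU-1$. Therefore $\Delta(1-bU)\le q_IMU(MU-1)$. By \eqref{eq:identities}, this is
\begin{equation}\label{eq:mono}
q_O(1-cU)\le q_I(MU-1)^2 .
\end{equation}

At the Nash equilibrium of the original rule, \eqref{eq:mono} is an equality. Indeed, there $U'=0$, $f(0)=0$, and $f=1$, $u=1/M$ at all other states. Lowering $r$ from $r_\Nash$, without raising $U$, strictly lowers the right-hand side of \eqref{eq:mono} as long as $MU\ge1$, and does not lower the left-hand side. Hence, in equilibrium, $w_n\ge w_\Nash$ implies $r_n\ge r_\Nash$.

Suppose that all agents have $w_n\ge w_\Nash$. Then \eqref{eq:above} applies and consists of equalities. Uniqueness of the best response gives $r_n=r_\Nash\in(0,1)$ for all $n$. Every agent then searches at a positive rate, so each frozen run visits every state with positive probability. Equality in \eqref{eq:dom} now forces $f_n=1$ at every nonzero state, contrary to the hypothesis. This proves Result 5.

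\subsection{Unlimited Memory}

The bound of Result 3 needs the assumption that a rule restarts with each arm. To see this, we adapt Radner's statistical monitoring \cite{Radner}. Assume \eqref{eq:nontrivial}, and let fitness mean the long-run average of $\sigma_n$.

Put $\kappa=q_I\sum_n(1-r_n)$ and $\kappa_P=Nq_I(1-r_\Par)$. The successive periods spent in the state $\vec0$ have independent exponential lengths with rate $\kappa$. At the end of the $j$th period, let the regulator allow copying of the current arm if and only if the mean of the first $j$ lengths is at most $1/\kappa_P+j^{-1/4}$. By the law of the iterated logarithm, almost surely copying is eventually always allowed if $\kappa\ge\kappa_P$, and eventually never allowed if $0<\kappa<\kappa_P$.

At the Pareto profile, an agent who raises $r_n$ thus obtains at most $w_I$. An agent who lowers it remains in the unregulated game. He loses by concavity, since $r_\Par<r_\Nash$ by \eqref{eq:above}, and so his unregulated best response is at least $r_\Nash$. Hence the Pareto profile is a Nash equilibrium, with fitness $w_\Par$.

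\section{Concluding Remarks}

We have determined the optimal copy rules of the rMAB game among those that restart with each good arm. They are deadlines, and selfish best responses converge to the intended equilibrium. Under \eqref{eq:nontrivial}, the best fitness that an equilibrium can give to all agents is $w_\Nash$ for monotone rules and $w_\opt$ for general rules of this class. Unlimited memory sustains $w_\Par$, and the three values are distinct.

Several questions remain. First, for finite $N$ we have reduced the optimal common deadline to a maximization in one variable, but have not found it in closed form. Second, the values attainable with memory of finitely many arms are unknown. Third, our agents use a fixed copying probability. Agents who react to repeated failures might detect a missed deadline, and the optimal rule for them may be different. An experiment with individual rewards and a common deadline could show how human players respond.

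\appendix
\section*{Appendix\quad Proof of the Main Inequality}

We attach a multiplier to the first-order condition, as is customary in moral hazard problems. The resulting control problem can be solved for each path $A$ separately.

\paragraph{Value Function}
Fix $r\in(0,1)$ and $D\in[0,\infty)$. Define
\[
x_0=-q_ID,\qquad y_0=\frac{Q}{rbM},\qquad y(x)=y_0+x-x_0,\qquad \varphi(x)=e^{-rx}y(x).
\]
Then $y(0)>0$, and \eqref{eq:U} gives, for every rule,
\begin{equation}\label{eq:lagr}
y(0)U(r)-U'(r)=\E\int_0^\infty e^{-ct}\varphi(A(t))\,dt .
\end{equation}
Starting from $x$, the two paths of extreme slope have the costs
\begin{align*}
\Phi_+(x)&=\int_0^\infty e^{-ct}\varphi(x+\Delta t)\,dt=e^{-rx}\Bigl(\frac{y(x)}M+\frac\Delta{M^2}\Bigr),\\
\Phi_-(x)&=\int_0^\infty e^{-ct}\varphi(x-q_It)\,dt=e^{-rx}\Bigl(\frac{y(x)}b-\frac{q_I}{b^2}\Bigr).
\end{align*}
By \eqref{eq:identities} and $M-b=q_Or$, they agree at $x_0$. Let $\Phi=\Phi_+$ on $[x_0,\infty)$ and $\Phi=\Phi_-$ on $(-\infty,x_0]$.

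Direct differentiation gives
\begin{gather*}
c\Phi_+=\varphi+\Delta\Phi_+',\qquad c\Phi_-=\varphi-q_I\Phi_-',\\
\Phi_+'(x)=\frac{e^{-rx}}M\Bigl(\frac cM-ry(x)\Bigr),\qquad
\Phi_-'(x)=\frac{e^{-rx}}b\Bigl(\frac cb-ry(x)\Bigr).
\end{gather*}
Since $0<q_Ir<c$, we have $cb<Q<cM$, that is, $c/M<ry_0<c/b$. Consequently,
\begin{equation}\label{eq:signs}
\Phi_+'(x)<0\quad(x\ge x_0),\qquad \Phi_-'(x)>0\quad(x\le x_0).
\end{equation}

\paragraph{Pathwise Identity}
Let $A$ satisfy \eqref{eq:A}. The function $\Phi(A(t))$ is locally Lipschitz, and its derivative vanishes almost everywhere on the set where $A(t)=x_0$. Hence
\[
R(t)=\varphi(A(t))-c\Phi(A(t))+\frac d{dt}\Phi(A(t))
\]
is given almost everywhere by
\[
R=\begin{cases}
(\dot A-\Delta)\,\Phi_+'(A), & A>x_0,\\
-\Delta\,\Phi_+'(x_0), & A=x_0,\\
(\dot A+q_I)\,\Phi_-'(A), & A<x_0.
\end{cases}
\]
By \eqref{eq:A} and \eqref{eq:signs}, $R\ge0$. Moreover, $e^{-ct}|\Phi(A(t))|=O((1+t)e^{-bt})$ tends to zero. Integrating the definition of $R$ and using \eqref{eq:lagr}, we obtain
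\begin{equation}\label{eq:identity}
y(0)U(r)-U'(r)=\Phi(0)+\E\int_0^\infty e^{-ct}R(t)\,dt .
\end{equation}

\paragraph{Proof of \eqref{eq:universal}}
Take $D=0$, so that $y(0)=y_0$. Since $U'(r)=0$, \eqref{eq:identity} yields
\[
U(r)\ge\frac{\Phi_+(0)}{y_0}=\frac1M+\frac{\Delta rb}{QM}=\frac cQ .
\]

\paragraph{Proof of \eqref{eq:main}}
Now let $D$ and $s$ be as in the statement. For $t<\tau$ we have $A(t)=-q_It$. On this interval, $R(t)=q_O|\Phi_+'(-q_It)|$ if $t<D$, and $R(t)=0$ if $t>D$. Discarding the nonnegative contribution of $t>\tau$ in \eqref{eq:identity}, we find
\begin{equation}\label{eq:final}
y(0)U(r)\ge\Phi(0)+q_O\int_0^De^{-(c+s_n)t}\,|\Phi_+'(-q_It)|\,dt .
\end{equation}

Equality holds if and only if, almost surely, $R=0$ almost everywhere after $\tau$. If $\tau<D$, then $A(\tau)>x_0$, and by \eqref{eq:signs} this condition means that $\dot A=\Delta$ from $\tau$ on. If $\tau>D$, then $A(\tau)<x_0$, and it means that $\dot A=-q_I$ from $\tau$ on. Thus equality characterizes the deadline $D$.

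Because $r=\beta_D(s)\in(0,1)$, we have $\partial_rU_D(r,s)=0$. The same computation for the deadline rule therefore shows that $y(0)U_D(r,s)$ equals the right-hand side of \eqref{eq:final} with $s$ in place of $s_n$. That expression is strictly decreasing in the rate, and $s_n\le s$. This proves \eqref{eq:main} and its equality case.

\begin{thebibliography}{99}
\bibitem{Rogers} A.~R. Rogers, Does biology constrain culture?, Am. Anthropol. 90 (1988) 819.
\bibitem{NHM} K. Nakayama, M. Hisakado, S. Mori, Nash equilibrium of social-learning agents in a restless multiarmed bandit game, Sci. Rep. 7 (2017) 1937.
\bibitem{NNHM} K. Nakayama, R. Nakamura, M. Hisakado, S. Mori, Optimal learning dynamics of multi agents in restless multiarmed bandit game, arXiv:2001.06244.
\bibitem{RFL} L. Rendell, L. Fogarty, K.~N. Laland, Rogers' paradox recast and resolved: population structure and the evolution of social learning strategies, Evolution 64 (2010) 534.
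\bibitem{BM} S. Board, M. Meyer-ter-Vehn, Experimentation in networks, Am. Econ. Rev. 114 (2024) 2940.
\bibitem{MP} G. Manso, F. Pourbabaee, The impact of connectivity on the production and diffusion of knowledge, arXiv:2202.00729.
\bibitem{KMP} I. Kremer, Y. Mansour, M. Perry, Implementing the ``wisdom of the crowd'', J. Polit. Econ. 122 (2014) 988.
\bibitem{HKL} M. Halac, N. Kartik, Q. Liu, Contests for experimentation, J. Polit. Econ. 125 (2017) 1523.
\bibitem{Holmstrom} B. Holmstr\"om, Moral hazard in teams, Bell J. Econ. 13 (1982) 324.
\bibitem{BH} A. Bonatti, J. H\"orner, Collaborating, Am. Econ. Rev. 101 (2011) 632.
\bibitem{Radner} R. Radner, Monitoring cooperative agreements in a repeated principal-agent relationship, Econometrica 49 (1981) 1127.
\end{thebibliography}

\end{document}
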